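# Regret-Optimal Edge Caching with Correlated Requests, Unequal Sizes and Paid Observations

Claude

*Autonomous unpublished manuscript*

***Abstract*—An edge cache learns what a miss costs only by paying for one. Quan, Eryilmaz and Shroff determined the optimal regret of this learning problem when requests are independent, items have equal sizes, miss costs take two values, and no two items are tied. They left open the cases of unequal sizes and of paid additional observations. We settle both cases and remove the other three assumptions. Requests may follow an unknown Markov chain, miss costs may have any distribution on a known bounded range, and the benchmark is the best dynamic policy that knows all statistics. We first derive a lower bound $C^*\log n$ on the regret, where $C^*$ is determined by a polytope attached to the items that the benchmark never evicts. We then construct a policy that attains this constant on every instance, even when the memory length of the requests is unknown. Finally, we bound $C^*$ by the $\ell_1$ norm of a vector of single-item constants and, without paid observations, from below by an $\ell_2$ norm. Both bounds are sharp.**

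## I. Introduction

An edge cache saves the most when it holds items that are both likely to be requested and expensive to fetch. Fetching costs are often random, and their statistics must be learned. Since a cached item produces no cost samples, the cache must sometimes evict an item that it believes to be valuable.

Quan, Eryilmaz and Shroff [1] found the exact price of this exploration in a basic model. Their KL-LCB policy has logarithmic regret, and no uniformly good policy has a smaller leading constant. The result rests on independent requests and equal sizes. Under these assumptions the best cache is a fixed set of top-ranked items, and each of them has a single competitor.

This structure disappears once either assumption is dropped. With bursty requests, the best policy keeps changing the cache. With unequal sizes, groups of items compete with each other. Section VI of [1] leaves open the regret for unequal sizes, as well as the best use of paid queries to an intermediate cache. We treat all of these features in one model. Our contributions are as follows.

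- We prove a regret lower bound $C^*\log n$ for Markov requests, arbitrary sizes, arbitrary bounded cost distributions and optional paid queries (see Section IV). In the model of [1], $C^*$ is the constant found there.
- We give a policy that attains $C^*$ on every instance, including those with several optimal caching rules (see Section V). It needs no bound on the memory length of the requests (see Section VI-C).
- We prove sharp $\ell_1$ and $\ell_2$ bounds on $C^*$. They have one term for each permanently cached item and no factor for the catalog size or the number of states (see Section VI-A). For independent requests and equal sizes, we find the exact price below which queries help (see Section VI-B).

These results concern the leading asymptotic term. The policy is not computationally efficient, and we give no finite-time guarantee.

**Related Works:** Caching with unknown costs and independent requests is also studied in [2]. Unequal sizes are added in [3], with regret bounds that do not identify the optimal constant. For adversarial requests, [4] gives a competitive ratio with an additive regret term. Markov paging with known statistics goes back to [5], and bandits with paid observations are treated in [6].

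Sharp logarithmic bounds originate with Lai and Robbins [7] and Burnetas and Katehakis [8]. The closest general result is that of Graves and Lai [9], who treat controlled Markov chains with a compact parameter set under recurrence assumptions. Our constant is a program of their type, and we do not claim such programs as new. They are specialized to combinatorial semi-bandits in [10], [11] and to structured ergodic decision processes in [12]. Communicating decision processes are treated in [13], [14], where the matching policy is, as far as we know, for models whose state-action pairs have separate parameters. Our process is not ergodic, many states share each nonparametric cost distribution, and the state space itself may be unknown.

We borrow the pattern of estimating, allocating, testing and falling back from [9], [15]. Treating nearly optimal behaviors as tied and sampling all of them appears in [13], [14]. The proof of our $\ell_1$ bound uses the logarithmic maximization behind Lozanovskii's factorization and the entropy splitting of [16].

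## II. Problem Formulation

We first describe the system, and then the benchmark and the regret.

### A. System Model

There are $N$ items with known sizes $s_i>0$. A set of items is *feasible* if its total size is at most $K$.

*Requests.* The cache observes an irreducible Markov chain $Z_1,Z_2,\dots$ on a finite set $\mathcal Z$. The request in slot $t$ is $R_t=r(Z_t)$, where $r$ is a known map onto the items. The transition matrix $P$ is unknown, and it may be periodic or have zero entries. The state may record recent requests or the phase of a daily cycle. The independent reference model (IRM) is the case $Z_t=R_t$ with $P(i,j)=p_j$.

*Updates.* The cache starts from $A_0=\emptyset$. Slot $t$ is a miss if $R_t\notin A_{t-1}$. After serving the request, the policy chooses a feasible set $A_t\subseteq A_{t-1}\cup\{R_t\}$. Thus there is no prefetching.

*Costs.* A hit costs $c_0$. A miss on item $i$ costs $c_1+(c_2-c_1)Y$, where $c_0<c_1<c_2$ are known and $Y$ is a fresh sample from an unknown distribution $F_i$ with mean $q_i$. Each $F_i$ may be any distribution on a known closed set $\mathcal Y$ with $\{0,1\}\subseteq\mathcal Y\subseteq[0,1]$. We choose units so that $c_2-c_1=1$, and write
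$$a=c_1-c_0,\qquad \gamma_i=a+q_i .$$

*Queries.* Once per slot, the policy may pay $c_{\rm share}>0$ for one fresh, independent sample from each $F_i$. This is our formalization of the index sharing proposed in [1, Section VI-B]. The value $c_{\rm share}=\infty$ means that queries are unavailable, and all query terms are then omitted.

An *instance* is $\nu=(P,F_1,\dots,F_N)$. The samples of each item are read from an i.i.d. sequence, independent of the requests and of the other sequences. We write $\hat F_{i,s}$ for the empirical distribution of the first $s$ samples of item $i$. Constants in $O(\cdot)$ may depend on the instance, but not on time.

The model of [1] is the IRM with $s_i=1$, $\mathcal Y=\{0,1\}$, $c_{\rm share}=\infty$ and distinct values $p_i\gamma_i$.

### B. Edge Caching for Cost Minimization

Let $T_i(n)$ count the misses on item $i$ and $Q(n)$ the queries in the first $n$ slots. Then
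$$Cost(n)=nc_0+\langle\gamma,\mathbb E T(n)\rangle+c_{\rm share}\mathbb E Q(n).$$
We define $Regret(n)=Cost(n)-Cost^*(n)$, where $Cost^*(n)$ is the least cost of an online policy that knows $\nu$. In the model of [1], this differs from the regret used there by $O(1)$.

A *rule* $\phi$ assigns to each pair $(z,A)$ a feasible set $\phi(z,A)\subseteq A\cup\{r(z)\}$. Under a rule, $(Z_t,A_{t-1})$ is a finite Markov chain. A *routine* $\sigma$ is a rule together with one recurrent class of this chain. Let $m_i^\sigma$ be the stationary miss rate of item $i$ in that class. For $y\in\mathbb R^N$, define
$$g(y)=\min_\sigma\langle y,m^\sigma\rangle,\qquad g=g(\gamma),\qquad \Delta_\sigma=\langle\gamma,m^\sigma\rangle-g .$$
Let $\mathcal O=\{\sigma:\Delta_\sigma=0\}$ be the set of optimal routines.

The finite set of routines and the zero pattern of each $m^\sigma$ depend only on the support of $P$. For a fixed support, $m^\sigma$ is a smooth function of $P$, because a stationary law on a recurrent class solves a nonsingular linear system.

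**Lemma 1.** *For every $y\in\mathbb R^N$ there is a function $\delta_y\ge0$ such that, under every policy,*
$$\langle y,T(n)\rangle=ng(y)+\sum_{t=1}^n\delta_y(Z_t,A_{t-1},A_t)+M_n+O(1),\tag{1}$$
*where $M_n$ is a zero-mean martingale with bounded increments. The bounds may depend on $y$.*

A routine can be started at any time. Since $P$ is irreducible, its recurrent class contains a pair $(z,V)$ for every $z$. To *run* the routine, we choose such a $V$ for the first request state of the block and let a virtual cache $V_t$ follow the rule from there. The real cache is
$$A_t=V_t\cap(A_{t-1}\cup\{R_t\}).$$

**Lemma 2.** *Suppose that a routine $\sigma$ is run for $\ell$ slots from a stopping time, with $\sigma$ and $\ell$ determined by the past. Let $B_i$ count the misses on item $i$ in this block. Conditionally on the past,*
$$\mathbb E B_i=\ell m_i^\sigma+O(1),\qquad \mathbb E(B_i-\ell m_i^\sigma)^2=O(\ell),$$
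*and the expected sum of $\delta_\gamma$ over the block is $\ell\Delta_\sigma+O(1)$.*

Both lemmas are proved in Appendix A. Together they give $Cost^*(n)=n(c_0+g)+O(1)$. Define the *loss* of slot $t$ as
$$L_t=\delta_\gamma(Z_t,A_{t-1},A_t)+c_{\rm share}\mathbf 1(\text{query in slot }t).$$
The losses are nonnegative and bounded, and
$$Regret(n)=\mathbb E\sum_{t=1}^nL_t+O(1).\tag{2}$$

## III. Motivations and Challenges

### A. Motivation: Ranking Items Is Not Enough

KL-LCB ranks items by empirical popularity times a cost estimate in $[a,a+1]$. Two examples show that this can give linear regret outside the model of [1].

First take two unit-size items, $K=1$, $P(1,2)=\alpha$ and $P(2,1)=\beta$. The stationary popularities satisfy $p_1\alpha=p_2\beta$. If $\alpha/\beta<a/(a+1)$, then KL-LCB eventually keeps item 1 forever and pays $p_2\gamma_2$ per slot above $c_0$. Always loading the requested item pays $p_2\beta(\gamma_1+\gamma_2)$, which is smaller when $\beta$ is small.

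Next take the IRM with $p=(0.4,0.6)$, sizes $(1,2)$, $K=2$ and $a=4$. As an approximation for large caches, [1] suggests dividing each index by the size. The two indices are then at least $1.6-o(1)$ and at most $1.5+o(1)$, so item 1 is kept. However, item 1 saves at most $2$ per slot and item 2 saves at least $2.4$.

### B. Our Approach: Pay Only for Pinned Items

Requests are observed whatever the policy does. An item that misses under some optimal routine can also be sampled without regret. Costly exploration is needed only for the remaining items, which we call pinned. We estimate this set, buy the cheapest evidence that its items should stay, and test that evidence jointly.

### C. Key Challenge: Switching, Ties and Joint Errors

Three difficulties arise.

- A change of routine can cost a constant, so only $o(\log n)$ changes are affordable.
- The pinned set jumps at ties, and the cheapest sampling plan need not be unique. Estimated plans therefore need not converge.
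- Small errors on several items can overturn the optimum even when no single error can.

## IV. Regret Lower Bound

A policy is *uniformly good* if its regret is $o(n^\alpha)$ for every $\alpha>0$ on every instance. For a distribution $F$ on $\mathcal Y$, let
$$D(F,y)=\inf\{KL(F,G):G\text{ is a distribution on }\mathcal Y\text{ with mean at most }y\},$$
where $\inf\emptyset=\infty$. Write $D_i(u)=D(F_i,q_i-u)$. For Bernoulli costs and $0\le u\le q_i$, this is the binary divergence $D_{KL}(q_i,q_i-u)$.

A routine $\sigma$ *keeps* a set of items if $m_i^\sigma=0$ for each of them. The *pinned set* $\mathcal I$ consists of the items kept by every optimal routine. Define the *margin polytope*
$$\mathcal U=\Big\{u\in\mathbb R_+^{\mathcal I}:\ \sum_{i\in\mathcal I}m_i^\sigma u_i\le\Delta_\sigma\ \text{ for all }\sigma\notin\mathcal O\Big\}.\tag{3}$$
If $u\ge0$ is extended by zero outside $\mathcal I$, then $u\in\mathcal U$ exactly when $g(\gamma-u)=g$. Otherwise $g(\gamma-u)<g$. Thus $\mathcal U$ describes how much cheaper the pinned items can become before evicting one of them pays.

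The polytope is closed under decreasing coordinates and contains all small $u\ge0$. It is bounded because the empty cache misses every item. Its intercept on axis $i$ is the *margin*
$$u_i^*=\min_{\sigma:\,m_i^\sigma>0}\Delta_\sigma/m_i^\sigma .$$

For a vector $x$ of sample counts, define its price and its information by
$$\rho(x)=\max\Big\{\langle x,u\rangle:u\in\mathcal U,\ \sum_iu_i\le c_{\rm share}\Big\},\qquad J(x)=\inf_{u\in\mathbb R_+^{\mathcal I}\setminus\mathcal U}\ \sum_{i\in\mathcal I}x_iD_i(u_i).$$
Finally, let
$$C^*=\inf\{\rho(x):x\in(0,\infty)^{\mathcal I},\ J(x)\ge1\},\tag{4}$$
with $C^*=0$ if $\mathcal I=\emptyset$. Pinsker's inequality gives $D_i(u)\ge2u^2$, so $C^*$ is finite.

**Theorem 1.** *On every instance, every uniformly good policy satisfies*
$$\liminf_{n\to\infty}\frac{Regret(n)}{\log n}\ge C^*.$$
*This remains true if the policy knows $P$.*

The proof is in Appendix B. We make two remarks.

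- By linear programming duality, $\rho(x)$ is the least cost of collecting $x$ through routines and queries:
$$\rho(x)=\min_{\eta,\zeta\ge0}\Big\{\sum_{\sigma\notin\mathcal O}\eta_\sigma\Delta_\sigma+c_{\rm share}\zeta:\ \sum_{\sigma\notin\mathcal O}\eta_\sigma m_i^\sigma+\zeta\ge x_i\ \text{ for all }i\in\mathcal I\Big\}.\tag{5}$$
So the same polytope determines both the price of samples and the alternatives to be excluded. Sizes and correlations affect $C^*$ only through $\mathcal I$ and $\mathcal U$.
- We have $C^*=0$ if and only if $q_{\mathcal I}=(q_i)_{i\in\mathcal I}$ lies in $\mathcal U$. If it does, every $u\notin\mathcal U$ has some $u_i>q_i$, so $J\equiv\infty$. If it does not, then $(1-\theta)q_{\mathcal I}\notin\mathcal U$ for some $\theta\in(0,1)$. This point has finite divergences by Lemma 6(a) below, so the feasible set in (4) is bounded away from zero.

## V. Asymptotically Optimal Edge Caching Policy

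We now construct a policy and show that it attains the lower bound.

### A. The Pin-and-Verify Policy

If two instances have transition matrices with the same support, let
$$d(\nu,\nu')=\max\Big\{\max_{z,z'}|P(z,z')-P'(z,z')|,\ \max_i\|F_i-F_i'\|_1\Big\}.$$
Otherwise let $d(\nu,\nu')=\infty$. Here $\|\cdot\|_1$ is the $L^1$ distance between distribution functions. It metrizes weak convergence on $[0,1]$ and bounds the difference of the means.

Fix a set $\mathcal J$ of items and an instance $\nu'$. Given $y\in[0,1]^{\mathcal J}$, replace $\gamma_i'$ by $a+y_i$ for each $i\in\mathcal J$. We call $y$ a *threat* for $(\mathcal J,\nu')$ if some routine that is optimal after this replacement does not keep $\mathcal J$. Threats do not depend on the distributions $F_i'$ with $i\in\mathcal J$, and the empty set has no threats. For $x>0$, define
$$\Lambda_{\mathcal J}(x;\nu')=\inf_{y\text{ a threat}}\sum_{i\in\mathcal J}x_iD(F_i',y_i),\qquad \Lambda^\epsilon_{\mathcal J}(x;\hat\nu)=\inf_{\nu':\,d(\nu',\hat\nu)<\epsilon}\Lambda_{\mathcal J}(x;\nu').$$
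The set $\{\hat\nu:\Lambda_{\mathcal J}^\epsilon(x;\hat\nu)<b\}$ is a union of open balls, so the tests below are measurable.

To *fill* means to keep the cache empty until specified sample counts are reached. Expected hitting times of a finite irreducible chain are bounded. Hence the expected loss of a fill is at most a constant times the number of missing samples.

**Algorithm 1: Pin-and-Verify.** For epochs $k=1,2,\dots$, set $\epsilon_k=k^{-1/4}$ and do the following, breaking ties in a fixed order.

1. **Estimate.** Let $\hat P$ be the empirical transition matrix, or the uniform matrix if the empirical one is undefined or reducible. Fill until every item has at least $k$ samples. Compute the routines, miss rates $\hat m^\sigma$ and gaps $\hat\Delta_\sigma$ of $\hat\nu_k=(\hat P,(\hat F_{i,k})_i)$. Let $\hat{\mathcal O}=\{\sigma:\hat\Delta_\sigma\le\sqrt{\epsilon_k}\}$, and let $\mathcal J$ be the set of items kept by all routines in $\hat{\mathcal O}$.

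2. **Plan.** Choose integers $x_i\in[1,k^2]$ for $i\in\mathcal J$, $\ell_\sigma\in[0,k^2]$ for $\sigma\notin\hat{\mathcal O}$, and $\zeta\in[0,k^2]$ that minimize $\sum_\sigma\ell_\sigma\hat\Delta_\sigma+c_{\rm share}\zeta$ subject to
$$x_i\le\sum_\sigma\ell_\sigma\hat m_i^\sigma+\zeta\quad(i\in\mathcal J),\qquad \Lambda_{\mathcal J}^{3\epsilon_k}(x;\hat\nu_k)\ge2k+2.\tag{6}$$
If there is no solution, set all variables to zero.

3. **Explore.** Run each $\sigma\notin\hat{\mathcal O}$ for $\ell_\sigma$ slots. Run each $\sigma\in\hat{\mathcal O}$ for $k^4$ slots, and make $\zeta$ queries in total during these runs. Then fill until each $i\in\mathcal J$ has gained at least $x_i$ samples in this step and each $i\notin\mathcal J$ has at least $k^3$ samples.

4. **Verify.** Let $n_i$ be the smaller of $k^3$ and the number of samples of item $i$, and let $\tilde\nu_k=(\hat P,(\hat F_{i,n_i})_i)$. If
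$$\Lambda_{\mathcal J}^{\epsilon_k}\big((n_i)_{i\in\mathcal J};\tilde\nu_k\big)<k^2+k,$$
then the test fails. In that case, fill until every item has at least $k^3$ samples and reset $\mathcal J=\emptyset$.

5. **Exploit.** Among the routines that keep $\mathcal J$, choose the one with the least estimated cost, using $\hat P$ and the first $k^3$ samples of each item outside $\mathcal J$. Run it for $\lceil e^{k^2}\rceil$ slots.

Rules are defined on all pairs $(z,A)$, so the runs are well defined even if $\hat P$ has the wrong support. Each epoch buys only an increment of evidence. These increments add up even if the plans change from one epoch to the next.

### B. Regret Upper Bound and Asymptotic Optimality

**Theorem 2.** *On every instance, Algorithm 1 satisfies*
$$\lim_{n\to\infty}\frac{Regret(n)}{\log n}=C^*.$$

Neither the optimal routine nor the solution of (4) has to be unique. Since Theorem 1 allows the policy to know $P$, learning the request process adds nothing to the leading term.

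### C. Proof of Theorem 2

We use three lemmas, which are proved in Appendix D. The first prices the exploration.

**Lemma 3.** *The expected loss of Steps 1–3 in epoch $k$ is at most $(2C^*+o(1))k$.*

The second shows that the evidence bought is almost always sufficient.

**Lemma 4.** *The test in epoch $k$ fails with probability $O(k^{-3})$.*

The third shows that the long exploitation block is safe.

**Lemma 5.** *With probability $1-O(e^{-k^2})$, the matrix $\hat P$ of epoch $k$ has the correct support and Step 5 selects a routine in $\mathcal O$.*

*Proof of Theorem 2.* A failed test causes an expected loss of $O(k^3)$, so Step 4 has expected loss $O(1)$ by Lemma 4. By Lemmas 2 and 5, Step 5 has expected loss $O(1)+O(e^{k^2})\,O(e^{-k^2})=O(1)$.

Slot $n$ lies in one of the first $k_n=\lceil\sqrt{\log n}\rceil$ epochs. Losses are nonnegative, so (2) and Lemma 3 give
$$Regret(n)\le\sum_{k=1}^{k_n}(2C^*+o(1))k+O(1)=(C^*+o(1))\log n.$$
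In particular the policy is uniformly good, and Theorem 1 gives the reverse inequality. □

## VI. Discussion and Generalization

We next bound the constant, evaluate it with paid queries, and remove the need to know the state space.

### A. How Large Can the Constant Be?

The polytope (3) may have exponentially many constraints. Nevertheless, its intercepts control $C^*$.

**Theorem 3.** *Let $\kappa_i\in(0,\infty)$ and $\kappa_i'\in(0,\infty]$ satisfy*
$$\kappa_iu^2\le D_i(u)\le\kappa_i'u^2\qquad\text{for }0<u\le u_i^*,\ i\in\mathcal I.$$
*Then*
$$C^*\le\sum_{i\in\mathcal I}\frac1{\kappa_iu_i^*}.\tag{7}$$
*In particular, $C^*\le\sum_{i\in\mathcal I}1/(2u_i^*)$ on every instance. If queries are unavailable, then also*
$$C^*\ge\Big(\sum_{i\in\mathcal I}\frac1{(\kappa_i'u_i^*)^2}\Big)^{1/2}.\tag{8}$$

The proof is in Appendix E. The standard analysis of independent semi-bandits [17] multiplies a sum of inverse gaps by a polylogarithmic factor in the action size. No such factor appears in (7).

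For Bernoulli costs,
$$\frac{D_i(u)}{u^2}=\int_0^1\frac{t\,dt}{(q_i-tu)(1-q_i+tu)},$$
which is nonincreasing in $u$ as long as $q_i-u\ge1/2$. So if $q_i-u_i^*\ge1/2$ for all pinned items, (7) yields $C^*\le\sum_iu_i^*/D_i(u_i^*)$. By Corollary 1 below, the model of [1] attains this bound. In this range, independent requests with equal sizes are therefore a worst case among all systems with the same margins and pinned cost distributions. Example 3 shows that (8) is sharp as well.

### B. When Are Additional Observations Worth Buying?

Under the IRM, the request is independent of the current cache. Every $m^\sigma$ is then a mixture of the miss vectors of fixed caches, and fixed caches are themselves routines. Hence
$$g(y)=\min_{A\text{ feasible}}\sum_{i\notin A}p_iy_i .$$
Let $v(A)=\sum_{i\in A}p_i\gamma_i$, and let $v^*$ be its maximum over feasible sets. Then $\mathcal I$ is the intersection of the maximizing sets, and
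$$\mathcal U=\Big\{u\ge0:\sum_{i\in\mathcal I\setminus A}p_iu_i\le v^*-v(A)\text{ for all feasible }A\Big\}.\tag{9}$$
With Theorems 1 and 2, this answers the question on unequal sizes in [1]. Equal sizes give a closed form.

**Corollary 1.** *Consider the IRM with unit sizes, an integer capacity $1\le K<N$, and $p_1\gamma_1\ge\dots\ge p_N\gamma_N$. Then*
$$\mathcal I=\{i:p_i\gamma_i>p_{K+1}\gamma_{K+1}\},\qquad u_i^*=\frac{p_i\gamma_i-p_{K+1}\gamma_{K+1}}{p_i}.$$
*With $\mathcal S=\{i\in\mathcal I:u_i^*<q_i\}$, we have*
$$C^*=\min_{\zeta\ge0}\Big\{c_{\rm share}\zeta+\sum_{i\in\mathcal S}u_i^*\Big(\frac1{D_i(u_i^*)}-\zeta\Big)^+\Big\}.\tag{10}$$
*Queries reduce $C^*$ if and only if $c_{\rm share}<\sum_{i\in\mathcal S}u_i^*$.*

*Proof.* The maximizing sets consist of $K$ items of largest value, which gives $\mathcal I$. The set $\{1,\dots,K\}$ remains optimal exactly when all its values stay at least $p_{K+1}\gamma_{K+1}$. Thus $\mathcal U=\prod_i[0,u_i^*]$, and Lemma 6(a) gives $J(x)=\min_{i\in\mathcal S}x_iD_i(u_i^*)$. Dualizing the constraint $\sum_iu_i\le c_{\rm share}$ gives
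$$\rho(x)=\min_{\zeta\ge0}\Big\{c_{\rm share}\zeta+\sum_{i\in\mathcal I}u_i^*(x_i-\zeta)^+\Big\}.$$
Since $\rho$ is continuous and monotone, (10) follows. Its objective is convex, with right derivative $c_{\rm share}-\sum_{i\in\mathcal S}u_i^*$ at zero. □

With Bernoulli costs and no queries, (10) is the constant in Theorems 1 and 2 of [1].

### C. Unknown Memory Length

**Corollary 2.** *There is a single policy, observing only the requests and its cost samples, with the following property. Whenever the requests form a stationary ergodic Markov process of finite order in which every item occurs, its regret satisfies $Regret(n)/\log n\to C^*$. The policy needs no bound on the order.*

Here $C^*$ is computed with $Z_t$ equal to the last $w_0$ requests, where $w_0\ge1$ is the least order of the process. The proof is in Appendix F.

## VII. Worked Examples

We evaluate $C^*$ analytically in three cases, all with Bernoulli costs and no queries.

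**Example 1 (bursts).** Consider the two-item chain of Section III-A. Postponing an eviction never adds a miss. So for $y\ge0$ it suffices to keep item 1, keep item 2, or always load, and
$$g(y)=\min\{p_2y_2,\ p_1y_1,\ p_2\beta(y_1+y_2)\}.$$
Item 1 is pinned exactly when
$$u^*=\gamma_1-\gamma_2\max\{\alpha,1-\beta\}/\beta$$
is positive. If $0<u^*<q_1<1$, then $C^*=u^*/D_{KL}(q_1,q_1-u^*)$.

Now lengthen the bursts while holding $\alpha/\beta$, and hence the popularities, fixed. The constant grows without bound as $u^*\downarrow0$. It then drops to zero, because always loading becomes optimal and no item is pinned.

**Example 2 (joint errors).** Under the IRM, take $K$ unit-size items, each with popularity $p$, mean $q$ and $\gamma=a+q$. Add one item of size $K$ whose value is $p(K\gamma-u^*)$, where $0<u^*<\min\{\gamma,Kq\}$. By (9), $\mathcal U=\{u\ge0:\sum_iu_i\le u^*\}$, so $\rho(x)=u^*\max_ix_i$. Equal counts are optimal, and convexity of $D_{KL}$ gives
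$$C^*=\frac{u^*}{K\,D_{KL}(q,q-u^*/K)}.$$
If $u^*\ge q$, no change to a single pinned item can overturn the optimum. An item-by-item formula would then give zero, although $C^*>0$.

**Example 3 (the $\ell_2$ bound is sharp).** Under the IRM, let all items have mean $1/2$, put $\gamma=a+1/2$, and fix $0<u^*<1/2$. Take $K$ unit-size items of popularity $p$. For each $j=1,\dots,K$, add one item of size $j$ and popularity $p(j-u^*\sqrt j/\gamma)$, where $p$ normalizes the total.

The square root is subadditive, so the best replacement for $j$ of the first $K$ items is the added item of size $j$. It loses $pu^*\sqrt j$. Hence
$$\mathcal U=\Big\{u\ge0:\sum_{i\in B}u_i\le u^*\sqrt{|B|}\text{ for all }B\subseteq\{1,\dots,K\}\Big\},$$
and every margin equals $u^*$. Each $u\notin\mathcal U$ has $\|u\|_2>u^*$, so $x_i=1/(2(u^*)^2)$ is feasible in (4). This gives $C^*\le\sqrt K/(2u^*)$.

As $u^*\to0$ we may take $\kappa_i'\to2$, so (8) is asymptotically an equality. An equal-size system with the same margins has constant $(1+o(1))K/(2u^*)$, which is larger by a factor of $\sqrt K$.

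## VIII. Conclusion

We determined the optimal logarithmic regret for learning miss costs with Markov requests, unequal sizes, bounded cost distributions and paid observations. The constant is determined by the cost distributions of the pinned items, their margin polytope and the query price. It obeys sharp bounds in terms of the individual margins. Efficient implementations, finite-time bounds and request processes with hidden states remain open.

## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* We use the linear program for average-cost control [18]. A *flow* is a nonnegative function $\xi$ on admissible triples $(z,A,A')$ such that
$$\sum_{A''}\xi(z',A',A'')=\sum_{z,A}\xi(z,A,A')P(z,z')\qquad\text{for all }(z',A').$$
The stationary law of each routine is a flow of mass one.

Conversely, take a nonzero flow. At each pair $(z,A)$ of positive mass, choose an $A'$ with $\xi(z,A,A')>0$. These pairs form a closed set under the resulting rule, so they contain a recurrent class. Subtracting the largest possible multiple of that routine's flow leaves a flow with smaller support. By induction, every flow is a nonnegative combination of flows of routines.

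The minimum of $\sum\xi(z,A,A')\,y_{r(z)}\mathbf 1(r(z)\notin A)$ over flows of mass one is therefore $g(y)$. Write $Ph(z,A')=\sum_{z'}P(z,z')h(z',A')$. By duality, there is a function $h$ such that
$$\delta_y(z,A,A'):=y_{r(z)}\mathbf 1(r(z)\notin A)-g(y)+Ph(z,A')-h(z,A)\ge0$$
on all admissible triples. Summing over time gives (1), with
$$M_n=\sum_{t=2}^n\big[h(Z_t,A_{t-1})-Ph(Z_{t-1},A_{t-1})\big]$$
and remainder $h(Z_1,A_0)-Ph(Z_n,A_n)$. □

*Proof of Lemma 2.* After its first request in the block, an item is in the real cache exactly when it is in the virtual cache. The real and virtual miss counts thus differ by at most one per item.

The virtual chain is irreducible on its recurrent class. By its Poisson equation, the virtual count is $\ell m_i^\sigma$ plus a bounded term and a sum of $\ell$ bounded martingale differences. This gives both moment bounds. For the last claim, subtract (1) at the two ends of the block and take conditional expectations. □

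## Appendix B: Proof of Theorem 1

We may assume that $\mathcal I\ne\emptyset$ and that $Regret(n)/\log n$ has a finite lower limit $c$. We work along a subsequence that attains $c$. Let $S_i(n)=T_i(n)+Q(n)$ be the number of samples of item $i\in\mathcal I$.

*Price.* Let $u$ be a vertex of the polytope defining $\rho$. Since $g(\gamma-u)=g$, Lemma 1 gives $\langle\gamma-u,\mathbb ET(n)\rangle\ge ng-O(1)$. Therefore
$$Regret(n)\ge\langle u,\mathbb ET(n)\rangle+c_{\rm share}\mathbb EQ(n)-O(1)\ge\langle u,\mathbb ES(n)\rangle-O(1).$$
There are finitely many vertices, so $\rho(\mathbb ES(n))\le Regret(n)+O(1)$. The polytope contains all small $u\ge0$, so $\mathbb ES(n)=O(\log n)$. Along a further subsequence, $\mathbb ES(n)/\log n\to x$ with $\rho(x)\le c$.

*Information.* Fix $u\in\mathbb R_+^{\mathcal I}\setminus\mathcal U$ with all $D_i(u_i)$ finite. For each $i\in\mathcal I$, take $G_i$ with mean at most $q_i-u_i$ and $KL(F_i,G_i)<\infty$. Form $\nu'$ by replacing these $F_i$ with $G_i$, and let $\gamma'$ be its cost vector. Then $g':=g(\gamma')\le g(\gamma-u)<g$. Consider the event
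$$\mathcal E=\{\langle\gamma',T(n)\rangle\ge n(g+g')/2\}.$$

Under $\nu$, equation (1) gives
$$\langle\gamma',T(n)\rangle\ge ng+M_n-O(1)-\sum_{i\in\mathcal I}T_i(n).$$
Here $\mathbb EM_n^2=O(n)$ and the last sum has mean $O(\log n)$. Hence $\mathbb P_\nu(\mathcal E)\to1$.

Under $\nu'$, apply (1) with $y=\gamma'$. For large $n$, the event $\mathcal E$ forces either $\sum_t\delta_{\gamma'}$ or the martingale to exceed $n(g-g')/5$. The first quantity is nonnegative, and its mean is at most $n^{o(1)}$ by (2) and uniform goodness. The Markov and Chebyshev inequalities give $\mathbb P_{\nu'}(\mathcal E)\le n^{-1+o(1)}$.

The two instances have the same request law. The chain rule and data processing, as in [19], now yield
$$\sum_{i\in\mathcal I}\mathbb E_\nu S_i(n)\,KL(F_i,G_i)\ge\mathbb P_\nu(\mathcal E)\log\frac1{\mathbb P_{\nu'}(\mathcal E)}-\log2\ge(1-o(1))\log n.$$
Taking the limit, and then the infimum over the $G_i$, gives $\sum_ix_iD_i(u_i)\ge1$.

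For $\epsilon>0$, the vector $x+\epsilon\mathbf 1$ is positive, so any $u$ with an infinite divergence contributes $\infty$ to the infimum defining $J$. Thus $J(x+\epsilon\mathbf 1)\ge1$ and $C^*\le\rho(x+\epsilon\mathbf 1)$. Letting $\epsilon\downarrow0$ gives $C^*\le c$. □

## Appendix C: Auxiliary Lemmas

**Lemma 6.** *Let $F$ be a distribution on $\mathcal Y$ with mean $q$.*

*(a) For $y\ge0$ and $0<\theta\le1$, we have $D(F,y)\le D(F,\theta y)\le D(F,y)+\log(1/\theta)$. Also, $D(F,y)=0$ for $y\ge q$, and $D(F,0)=\infty$ if $q>0$.*

*(b) The function $D$ is jointly lower semicontinuous.*

*(c) The empirical distribution $\hat F_s$ of $s$ samples from $F$ satisfies $\mathbb E\exp(sD(\hat F_s,q))\le s+1$.*

*Proof.* For the upper bound in (a), replace $G$ by the mixture that gives weight $\theta$ to $G$ and weight $1-\theta$ to the point $0$. The rest of (a) follows from the definition. Part (b) follows from weak compactness of the distributions on $\mathcal Y$ and joint lower semicontinuity of $KL$.

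Part (c) is a known mixture argument [20], [21]. It is trivial for $q\in\{0,1\}$. For $0<q<1$, we use the formula of Honda and Takemura [22], reflected from rewards to costs. It states that every distribution $H$ on $[0,1]$ satisfies
$$D(H,q)=\max_{0\le\lambda\le1}\mathbb E_H\log(1-\lambda+\lambda Y/q)$$
when $\mathcal Y=[0,1]$. It also holds for our $\mathcal Y$ when $H$ is supported there, because any mass of $G$ outside $\mathcal Y$ can be moved to $0$.

The product $W(\lambda)=\prod_{j\le s}(1-\lambda+\lambda Y_j/q)$ is a nonnegative combination of the polynomials $\lambda^l(1-\lambda)^{s-l}$. Each of these is at most $\binom sl^{-1}$, which is $s+1$ times its integral over $[0,1]$. Hence $\max_\lambda W(\lambda)\le(s+1)\int_0^1W(\lambda)\,d\lambda$. Finally, $\mathbb EW(\lambda)=1$. □

**Lemma 7.** *If $\mathcal I\ne\emptyset$ and $x\in(0,\infty)^{\mathcal I}$, then*
$$\liminf_{\nu'\to\nu}\Lambda_{\mathcal I}(x;\nu')\ge\Lambda_{\mathcal I}(x;\nu)\ge J(x).$$

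*Proof.* Let $\nu^j\to\nu$, and let $y^j$ be a threat for $(\mathcal I,\nu^j)$. Every subsequence has a further subsequence along which $y^j$ converges to some $y$ and a single routine witnesses all the threats. By continuity of the miss rates, $y$ is a threat for $(\mathcal I,\nu)$. Lemma 6(b) then gives the first inequality.

For the second, let $y$ be a threat for $(\mathcal I,\nu)$ with finite divergences, witnessed by $\sigma$. This routine does not keep $\mathcal I$, so $\Delta_\sigma>0$. The routines in $\mathcal O$ still cost $g$ after the replacement, so
$$\sum_{i\in\mathcal I}m_i^\sigma(q_i-y_i)\ge\Delta_\sigma>0.$$
Some $i$ therefore has $m_i^\sigma>0$ and $q_i>y_i$. Its divergence is finite, so $y_i>0$. For every $0<\theta<1$, the vector $u_i=(q_i-\theta y_i)^+$ then violates the constraint of $\sigma$ in (3). By Lemma 6(a),
$$J(x)\le\sum_ix_iD(F_i,\theta y_i)\le\sum_ix_iD(F_i,y_i)+\|x\|_1\log(1/\theta).$$
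Let $\theta\uparrow1$. □

**Lemma 8.** *Let $\mathcal H_k$ be the event that the matrix $\hat P$ of epoch $k$ has the support of $P$ and entrywise error less than $\epsilon_k$. Then $\mathbb P(\mathcal H_k^c)=O(e^{-k^2})$. Moreover, for all $i$ and $s$,*
$$\mathbb P\big(\|\hat F_{i,s}-F_i\|_1\ge\epsilon_k\big)\le2e^{-2s/\sqrt k}.\tag{11}$$

*Proof.* At least $e^{(k-1)^2}$ slots precede epoch $k\ge2$. In any window of $|\mathcal Z|$ slots, each state is visited with conditional probability bounded away from zero. By a Chernoff bound, at least $k^3$ transitions from every state have been observed, except with probability $O(e^{-k^2})$.

The successors of successive visits to a state are i.i.d. By Hoeffding's inequality, the probability that a given entry has error at least $\epsilon_k$ at some count $s\ge k^3$ is at most
$$\sum_{s\ge k^3}2e^{-2s/\sqrt k}=O(e^{-k^2}).$$
Transitions of probability zero never occur. So the support is correct once $\epsilon_k$ is below the least positive entry of $P$.

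Inequality (11) follows from the bound $\mathbb P(\sup_y|\hat F_s(y)-F(y)|\ge\epsilon)\le2e^{-2s\epsilon^2}$ of [23]. □

## Appendix D: Proofs of Lemmas 3, 4 and 5

Every epoch has finite expected loss, so we may take $k$ larger than any constant that depends on the instance. Let $\mathcal G_k=\{d(\hat\nu_k,\nu)<\epsilon_k\}$. This event is determined at the end of Step 1, and Lemma 8 gives
$$\mathbb P(\mathcal G_k^c)=O(e^{-2\sqrt k}).\tag{12}$$
On $\mathcal G_k$, all miss rates and gaps are estimated within $O(\epsilon_k)$. Since $\epsilon_k\ll\sqrt{\epsilon_k}\to0$, Step 1 then finds $\hat{\mathcal O}=\mathcal O$ and $\mathcal J=\mathcal I$.

*Proof of Lemma 3.* Step 1 needs at most one new sample per item, so its expected loss is $O(1)$. Given any past, Step 3 has expected length $O(k^4)$. By (12), the event $\mathcal G_k^c$ contributes $o(1)$. We therefore condition on a past in $\mathcal G_k$.

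We first bound the cost of the plan. If $\mathcal I=\emptyset$, the zero plan is feasible and is chosen. Otherwise fix $\tau>0$ and choose $x^0>0$ with $J(x^0)\ge1$ and $\rho(x^0)\le C^*+\tau$. Let $(\eta,\zeta^0)$ solve (5) for $x^0$. With $b=(1+\tau)(2k+2)$, consider
$$x_i=\lceil bx_i^0\rceil,\qquad\ell_\sigma=\lceil(1+\tau)b\eta_\sigma\rceil,\qquad\zeta=\lceil(1+\tau)b\zeta^0\rceil.$$
These numbers are $O(k)$, so they lie in the allowed ranges. For large $k$,
$$\sum_\sigma\ell_\sigma\hat m_i^\sigma+\zeta\ge(1+\tau)b\,\big(x_i^0-O(\epsilon_k)\big)\ge x_i.$$
Every $\nu'$ within $3\epsilon_k$ of $\hat\nu_k$ is within $4\epsilon_k$ of $\nu$. For large $k$, Lemma 7 gives $\Lambda_{\mathcal I}(x^0;\nu')\ge1/(1+\tau)$ for all such $\nu'$. Hence both constraints in (6) hold.

The chosen plan thus has estimated cost at most $2(1+\tau)^2(C^*+\tau)k+o(k)$. Now $\tau$ is arbitrary, and $\Delta_\sigma=(1+o(1))\hat\Delta_\sigma$ for $\sigma\notin\mathcal O$. Uniformly on $\mathcal G_k$, the chosen plan therefore satisfies
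$$\sum_\sigma\ell_\sigma\Delta_\sigma+c_{\rm share}\zeta\le(2C^*+o(1))k.\tag{13}$$
In particular, every $\ell_\sigma$ is $O(k)$. By Lemma 2, the runs and queries of Step 3 have expected loss at most the left side of (13) plus $O(1)$.

It remains to bound the fill. For $i\in\mathcal I$, (6) and Lemma 2 give an expected shortfall of $O(k\epsilon_k)+O(\sqrt k)=o(k)$. For $i\notin\mathcal I$, some optimal routine has $m_i^\sigma>0$ and is run for $k^4$ slots. By Chebyshev's inequality, it yields fewer than $k^3$ samples with probability $O(k^{-4})$. The fill therefore has expected loss $o(k)$. □

*Proof of Lemma 4.* Suppose that $\mathcal G_j$ holds for all $\sqrt k\le j\le k$ and that $d(\tilde\nu_k,\nu)<\epsilon_k$. Since $k\le n_i\le k^3$, Lemma 8 and (12) show that this fails with probability $O(k^{-3})$.

If $\mathcal I=\emptyset$, there are no threats and the test passes. Otherwise, by the preceding proof, each of these epochs $j$ found the set $\mathcal I$ in Step 1 and a feasible plan $x^{(j)}$ in Step 2. The planned samples were collected, and their total is at most $k^3$ per item. Hence $n_i\ge\sum_jx_i^{(j)}$ for $i\in\mathcal I$.

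Take any $\nu'$ with $d(\nu',\tilde\nu_k)<\epsilon_k$. Then $d(\nu',\hat\nu_j)<2\epsilon_k+\epsilon_j\le3\epsilon_j$ for each of these $j$. By (6), every threat $y$ for $(\mathcal I,\nu')$ satisfies
$$\sum_{i\in\mathcal I}n_iD(F_i',y_i)\ge\sum_{j=\lceil\sqrt k\rceil}^k(2j+2)\ge k^2+2k-3\sqrt k\ge k^2+k$$
for $k\ge9$. So the test passes. □

*Proof of Lemma 5.* Consider the following three events.

1. $\mathcal H_k$ holds.
2. $\|\hat F_{i,k^3}-F_i\|_1<\epsilon_k$ for every $i$.
3. $\sum_{i=1}^Nl_iD(\hat F_{i,l_i},q_i)<k^2+k$ for every $l\in\{1,\dots,k^3\}^N$.

The first two fail with probability $O(e^{-k^2})$ by Lemma 8. By Lemma 6(c), independence across items and a union bound, the third fails with probability at most
$$k^{3N}(k^3+1)^Ne^{-k^2-k}=O(e^{-k^2}).$$

Assume all three, and let $\mathcal J$ be the set used in Step 5. We claim that every optimal routine keeps $\mathcal J$. This is trivial if $\mathcal J=\emptyset$, so suppose that $\mathcal J\neq\emptyset$. Then the test passed.

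Let $\nu'$ have the true matrix $P$, the distributions $\hat F_{i,n_i}$ for $i\in\mathcal J$, and the true distributions elsewhere. Since $n_i=k^3$ outside $\mathcal J$, we have $d(\nu',\tilde\nu_k)<\epsilon_k$. If some optimal routine did not keep $\mathcal J$, then $(q_i)_{i\in\mathcal J}$ would be a threat for $(\mathcal J,\nu')$. By the third event, the test would have failed. This proves the claim.

The cost of a routine that keeps $\mathcal J$ involves only $P$ and the means outside $\mathcal J$. These costs are estimated within $O(\epsilon_k)$, so Step 5 selects an optimal routine for large $k$. □

## Appendix E: Proof of Theorem 3

We may assume that $\mathcal I\ne\emptyset$.

*Upper bound.* Put $w_i=1/(\kappa_iu_i^*)$, and let $\bar u>0$ maximize $\sum_iw_i\log u_i$ over $\mathcal U$. Set $x_i=w_i/\bar u_i$. First-order optimality gives $\langle x,u-\bar u\rangle\le0$ for all $u\in\mathcal U$. Hence $\rho(x)\le\sum_iw_i$, and it remains to show that $J(x)\ge1$.

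Take $u\notin\mathcal U$, and let $u'$ be its largest multiple in $\mathcal U$. Then $u_i'\le\min\{u_i,u_i^*\}$, and some constraint in (3) is tight at $u'$. Write this constraint as $\sum_ib_iu_i'=1$, with $b_i=m_i^\sigma/\Delta_\sigma$. We have $b_iu_i^*\le1$ by the definition of the margin, and $\sum_ib_i\bar u_i\le1$ because $\bar u\in\mathcal U$. Therefore
$$\sum_i\frac{b_i^2}{x_i\kappa_i}=\sum_i(b_iu_i^*)(b_i\bar u_i)\le1.$$
By the Cauchy–Schwarz inequality and monotonicity of $D_i$,
$$1=\Big(\sum_ib_iu_i'\Big)^2\le\sum_ix_i\kappa_i(u_i')^2\le\sum_ix_iD_i(u_i).$$
This proves (7). Pinsker's inequality allows $\kappa_i=2$.

*Lower bound.* Let $x>0$ satisfy $J(x)\ge1$. All sums below run over the items with $\kappa_i'<\infty$, and we may assume that there is such an item.

Take a nonzero vector $e\ge0$ supported on these items, and let $te$ be its largest multiple in $\mathcal U$. Its divergences are finite, so $te\le q_{\mathcal I}$. A routine with a tight constraint is optimal for $\gamma-te$ and does not keep $\mathcal I$. Thus $q_{\mathcal I}-te$ is a threat, and Lemma 7 gives
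$$1\le\sum_ix_iD_i(te_i)\le t^2\sum_ix_i\kappa_i'e_i^2.\tag{14}$$
Taking $e$ to be a coordinate vector gives $x_i\ge1/(\kappa_i'(u_i^*)^2)$. Now take $e_i=1/\kappa_i'$. Since queries are unavailable, (14) gives
$$\rho(x)\ge t\sum_i\frac{x_i}{\kappa_i'}\ge\Big(\sum_i\frac{x_i}{\kappa_i'}\Big)^{1/2}\ge\Big(\sum_i\frac1{(\kappa_i'u_i^*)^2}\Big)^{1/2}.$$
Taking the infimum over $x$ proves (8). □

## Appendix F: Proof of Corollary 2

At the start of epoch $k$, consider every word of $k$ consecutive requests that has occurred with a successor. For each, compute the empirical law of the next request. Let $\hat w$ be the least $w\in\{1,\dots,k\}$ such that any two of these words with the same last $w$ symbols have empirical laws within $2\epsilon_k$ entrywise.

Run the epoch with the observed words of length $\hat w$ as states, with three conventions.

- If this does not give an irreducible empirical chain covering all items, use order one and the uniform matrix.
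- If an unseen state occurs during a run, keep the cache empty for the rest of that run.
- Stop the runs of Step 3 after $k^5$ slots in total.

The words of length $w_0$ with positive probability form an irreducible chain on a finite set $\mathcal Z$. Let $p_{\min}$ be its least positive transition probability, and take $k\ge w_0$. Each word of length $k$ with positive probability occurs in any window of $|\mathcal Z|+k$ slots with conditional probability at least $p_{\min}^{|\mathcal Z|+k}$. There are at most $N^k$ such words, and at least $e^{(k-1)^2}$ slots have elapsed. By a Chernoff bound, each has occurred with a successor at least $k^3$ times, except with probability $O(e^{-k^2})$.

The successors of a given word are i.i.d. by the strong Markov property. So all the empirical laws are accurate within $\epsilon_k$, except with a further probability of at most
$$N^{k+1}\sum_{s\ge k^3}2e^{-2s/\sqrt k}=O(e^{-k^2}).$$

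On this event, $w_0$ meets the criterion. For each $w<w_0$, minimality gives two states with the same last $w$ symbols and different next-request laws. Both extend backward to words of length $k$ with positive probability, so $w$ fails the criterion for large $k$. Thus $\hat w=w_0$ and the estimated state space is correct.

Add this requirement to the events $\mathcal H_k$ and $\mathcal G_k$. Lemma 8 and (12) still hold. On $\mathcal H_k$, the three conventions are inactive for large $k$. Off $\mathcal G_k$, Step 3 has expected length $O(k^5)$, which is still negligible by (12). The proofs of Lemmas 3–5 and Theorem 2 therefore apply. The first $w_0$ slots change the regret by $O(1)$. □

## References

[1] G. Quan, A. Eryilmaz, and N. B. Shroff, "Minimizing edge caching service costs through regret-optimal online learning," *IEEE/ACM Transactions on Networking*, 2024.

[2] B. Zhu, Y. Sheng, L. Zheng, C. Barrett, M. I. Jordan, and J. Jiao, "On optimal caching and model multiplexing for large model inference," arXiv preprint, 2023.

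[3] H. Yang et al., "LLM cache bandit revisited: Addressing query heterogeneity for cost-effective LLM inference," arXiv:2509.15515, 2025.

[4] O. Levy, N. Touitou, and A. Rosenberg, "Online weighted paging with unknown weights," arXiv:2410.21266, 2024.

[5] A. R. Karlin, S. J. Phillips, and P. Raghavan, "Markov paging," *SIAM Journal on Computing*, 2000.

[6] D. Yun, A. Proutiere, S. Ahn, J. Shin, and Y. Yi, "Multi-armed bandit with additional observations," *Proceedings of the ACM on Measurement and Analysis of Computing Systems*, 2018.

[7] T. L. Lai and H. Robbins, "Asymptotically efficient adaptive allocation rules," *Advances in Applied Mathematics*, 1985.

[8] A. N. Burnetas and M. N. Katehakis, "Optimal adaptive policies for sequential allocation problems," *Advances in Applied Mathematics*, 1996.

[9] T. L. Graves and T. L. Lai, "Asymptotically efficient adaptive choice of control laws in controlled Markov chains," *SIAM Journal on Control and Optimization*, 1997.

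[10] R. Combes, M. S. Talebi, A. Proutiere, and M. Lelarge, "Combinatorial bandits revisited," in *NeurIPS*, 2015.

[11] T. Cuvelier, R. Combes, and E. Gourdin, "Asymptotically optimal strategies for combinatorial semi-bandits in polynomial time," arXiv:2102.07254, 2021.

[12] J. Ok, A. Proutiere, and D. Tranos, "Exploration in structured reinforcement learning," in *NeurIPS*, 2018.

[13] V. Boone and O.-A. Maillard, "The regret lower bound for communicating Markov decision processes," arXiv preprint, 2025.

[14] V. Boone, "Asymptotically optimal regret in communicating Markov decision processes," arXiv preprint, 2025.

[15] T. Lattimore and C. Szepesvári, "The end of optimism? An asymptotic analysis of finite-armed linear bandits," in *AISTATS*, 2017.

[16] I. Csiszár, J. Körner, L. Lovász, K. Marton, and G. Simonyi, "Entropy splitting for antiblocking corners and perfect graphs," *Combinatorica*, 1990.

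[17] R. Degenne and V. Perchet, "Combinatorial semi-bandit with known covariance," in *NeurIPS*, 2016.

[18] M. L. Puterman, *Markov Decision Processes*. Wiley, 1994.

[19] A. Garivier, P. Ménard, and G. Stoltz, "Explore first, exploit next: The true shape of regret in bandit problems," *Mathematics of Operations Research*, 2019.

[20] T. M. Cover and E. Ordentlich, "Universal portfolios with side information," *IEEE Transactions on Information Theory*, 1996.

[21] S. Agrawal, S. Juneja, and W. M. Koolen, "Regret minimization in heavy-tailed bandits," in *COLT*, 2021.

[22] J. Honda and A. Takemura, "An asymptotically optimal bandit algorithm for bounded support models," in *COLT*, 2010.

[23] P. Massart, "The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality," *The Annals of Probability*, 1990.
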